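# Gradient Descent Beats the Price of Anarchy: The Exact Limits of Learning in Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Price of Anarchy (PoA) judges a game by its worst equilibrium, whether or not learning agents would reach it. Piliouras, Gemp, Liu and Marris showed that the equilibria behind the classical tight bounds are unstable, and called for guarantees based on dynamics. We determine the best guarantee that efficient learning can have in atomic congestion games. For affine costs, standard gradient methods already have it.

First, in every affine congestion game, projected gradient descent from zero and Follow-the-Regularized-Leader with an $L_2$ regularizer have long-run social cost at most $(7+2\sqrt7)/6\approx2.049$ times the optimum. The norm weights each resource by its cost at load one. The PoA is $5/2$, and multiplicative weights does not improve on it. Second, we associate with every finite class $\mathcal B$ of polynomially bounded cost functions a threshold $\rho(\mathcal B)$, the value of an explicit linear program. From every initial condition, an uncoupled dynamic attains this ratio within $\varepsilon$ in $\mathrm{poly}(N,1/\varepsilon)$ rounds, where $N$ is the number of players. Third, any uncoupled no-regret dynamic with a smaller ratio needs $2^{\Omega(m)}$ rounds on $m$ resources, even for constant $N$. This lower bound is unconditional.

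| Outcomes counted in affine congestion games | Worst ratio to the optimum |
|---|---|
| All equilibria, or all no-regret play | $5/2$ |
| Multiplicative weights, uniform or random start | at least $5/2$ (Remark 1) |
| **Gradient descent from zero** | **at most $(7+2\sqrt7)/6$** (Theorem 1) |
| **Best possible for efficient learning** | **exactly $(7+2\sqrt7)/6$** (Theorems 2–4) |
| Best equilibrium, unlimited time | $1+1/\sqrt3$ |

## 1. Introduction

The standard efficiency guarantee for learning in games has two steps. No-regret play approaches the set of coarse correlated equilibria (CCE), and a smoothness inequality bounds the social cost of every CCE [Roughgarden 2015]. For affine congestion games this gives the ratio $5/2$, which some pure Nash equilibria attain [Awerbuch et al. 2005; Christodoulou and Koutsoupias 2005a].

Piliouras et al. [2026] showed that in the canonical tight examples these equilibria are strict saddles of the potential, which learning avoids. They argued that efficiency should be measured on the outcomes that dynamics select. Two questions follow. Does any standard learning rule have a better guarantee than the PoA on *all* games in the class? And how much better can any efficient rule be?

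Instability alone does not answer either question, since a small perturbation makes a worst-case equilibrium strict. We answer both by following the potential along the whole trajectory.

**Our Contributions.**

**Gradient Descent Beats the Price of Anarchy (Theorem 1).** In every affine congestion game, every limit point of independent projected gradient descent from zero is a Nash equilibrium of cost at most $\frac{7+2\sqrt7}{6}$ times the optimum. The time-average cost obeys the same bound up to $O(1/T)$, as does that of $L_2$-regularized Follow-the-Regularized-Leader (FTRL). No taxes, mediator or symmetry are needed.

**A Learning Threshold for Every Cost Class (Theorems 2 and 3).** We extend the smoothness inequality by terms that describe simultaneous randomized moves. The best ratio certified in this way, $\rho(\mathcal B)$, is attained by an uncoupled dynamic that spends almost all its time at approximate pure equilibria. For polynomials of degree $d$, it improves on the PoA by a factor of at least $e^{(1-o(1))d}$.

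**The Threshold Is Exact (Theorem 4).** Any better guarantee requires exponential communication, even for approximate CCE. It is also NP-hard to achieve centrally. In particular, no efficient procedure has a better worst-case ratio in affine games than gradient descent.

## 2. Background

### Game Theory

A congestion game has $N$ players and a set $E$ of $m$ resources with positive nondecreasing costs $c_e$. Player $i$ has a strategy set $S_i\subseteq2^E$. In a profile $s$, the load $x_e$ is the number of users of $e$. Player $i$ pays $c_i(s)=\sum_{e\in s_i}c_e(x_e)$, and the social cost is $C(s)=\sum_ic_i(s)$. The potential
$$\Phi(s)=\sum_e\sum_{k=1}^{x_e}c_e(k)$$
changes under a unilateral deviation by exactly the deviator's change in cost [Rosenthal 1973]. It satisfies $0\le\Phi\le C$.

Throughout, $s^*$ is an optimal profile, $y_e$ are its loads, and $\mathrm{OPT}=C(s^*)$. We write $w_e=c_e(1)$ and $w(s_i)=\sum_{e\in s_i}w_e$. Thus $\sum_iw(s_i^*)\le\mathrm{OPT}$.

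**Definition 1 (Total Regret).** For a distribution $\sigma$ over profiles, let
$$\mathrm{Reg}(\sigma)=\sum_i\max\Big\{0,\ \max_{a\in S_i}\mathbb E_{s\sim\sigma}[c_i(s)-c_i(a,s_{-i})]\Big\}.$$
We call $\sigma$ a *$\delta$-CCE* if $\mathrm{Reg}(\sigma)\le\delta\,\mathrm{OPT}$. For a pure profile $s$, $\mathrm{Reg}(s)$ is the total gain from unilateral best responses.

**Definition 2 (Cost Class).** A *cost class* $\mathcal B$ is a finite set of nondecreasing functions $b:\{1,2,\dots\}\to\mathbb Q$, computable in time $\mathrm{poly}(x)$, with $b(1)=1$ and $b(x)\le x^d$ for some integer $d$. In a *$\mathcal B$-game*, $c_e=w_eb_e$ with $b_e\in\mathcal B$. We set $b(0)=0$ and $F_b(x)=\sum_{k\le x}b(k)$.

Nonnegative combinations are represented by splitting resources. Affine games thus correspond to $\mathcal B=\{1,x\}$.

### Online Learning and Regret Minimization

A dynamic is *uncoupled* if no player knows the strategy sets of the others. Its *empirical play* over $T$ rounds is the law of the profile played in a uniformly random round. If all players have vanishing average regret, the empirical play is eventually a $\delta$-CCE for every $\delta>0$. Binomial and Poisson variables that appear in the same expression are independent.

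## 3. The Implicit Regularization of Gradient Learning

Let $c_e(x)=a_ex+a'_e$ with $a_e,a'_e\ge0$. Let $K_i\subseteq[0,1]^E$ be the convex hull of the incidence vectors of $S_i$. A mixed strategy determines a vector $q_i\in K_i$ of usage probabilities, and all expected costs depend only on $q=(q_i)_i$. As in the usual full-information model, player $i$ observes the expected cost of each resource available to her:
$$\ell_{ie}(q)=w_e+a_e\sum_{j\ne i}q_{je}.$$

We use the norm $\|p\|^2=\sum_ew_ep_e^2$. When $c_e(x)=x$, this is the Euclidean norm. Both of the following dynamics start at $q_i^0=\arg\min_{p\in K_i}\|p\|$, the projection of zero:
$$\text{(PGD)}\qquad q_i^{\tau+1}=\arg\min_{p\in K_i}\ \eta\,\ell_i(q^\tau)\cdot p+\tfrac12\|p-q_i^\tau\|^2,$$
$$\text{(FTRL)}\qquad q_i^{\tau+1}=\arg\min_{p\in K_i}\ \eta\sum_{k\le\tau}\ell_i(q^k)\cdot p+\tfrac12\|p\|^2.$$
These are the greedy and lazy projection algorithms of Zinkevich [2003].

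**Theorem 1 (Gradient Descent Beats the Price of Anarchy).** *Let $\rho_{\rm aff}=(7+2\sqrt7)/6$. Consider any affine congestion game and any step size $0<\eta\le1/N$. Put $\varepsilon_T=(3Nm+2\eta^{-2})/T$.*

1. *Under PGD or FTRL, the empirical play of the first $T$ rounds is an $\varepsilon_T$-CCE of expected social cost at most $(\rho_{\rm aff}+\varepsilon_T)\,\mathrm{OPT}$.*
2. *Under PGD, every limit point is a Nash equilibrium of expected social cost at most $\rho_{\rm aff}\,\mathrm{OPT}$.*

The proof (Appendix A) starts from the zero-trace law of Piliouras et al. [2026]. The Hessian of the expected potential has zero diagonal, because a player does not congest herself. Adding $\frac12\|q\|^2$ restores the diagonal and makes the potential convex. The players never add this term, but starting from zero has the same effect on the value they reach:
$$\lim_{\tau\to\infty}\Phi(q^\tau)\le\min_{q}\Big(\Phi(q)+\tfrac12\|q\|^2\Big).$$
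Equilibria with ratio above $\rho_{\rm aff}$ lie above this level of the potential. They are never reached, even when they are strict.

**Remark 1 (The Geometry Matters).** Multiplicative weights has no such guarantee. Take the three-player game with ratio $5/2$. It has resources $u_i,v_i$ for $i\in\mathbb Z_3$, each of cost $x$, and strategies $Q_i=\{u_i,v_i\}$ and $P_i=\{u_{i+1},v_{i+1},v_{i+2}\}$. Add to $Q_i$ a private resource of cost $2\varepsilon$. Replace $P_i$ by $M$ copies, each with its own private resource of cost $\varepsilon$.

If each player $j$ chooses $Q_j$ with probability $p_j$, then $Q_i$ costs $\varepsilon-2\sum_{j\ne i}p_j$ more than every copy of $P_i$. Once all $p_j\le\varepsilon/8$, multiplicative weights therefore drives them to zero. For large $M$ this condition holds at the uniform start, and with probability $1-O(1/(\varepsilon M))$ at a Lebesgue-random start. The limiting ratio is at least $(5+\varepsilon)/(2+2\varepsilon)$.

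## 4. The Learning Threshold of a Cost Class

### 4.1 Certificates Beyond Smoothness

For linear costs, $\Phi(q)+\frac12\|q\|^2$ is the expected potential when each load is replaced by a Poisson variable of the same mean. This description extends to all costs. It also extends to partial moves, in which each player changes strategy with probability $t$.

A *type* is a triple $(b,x,y)$ with $b\in\mathcal B$ and integers $x,y\ge0$. It describes a resource with current load $x$ and optimal load $y$. Define
$$D_t^b(x,y)=\frac{\mathbb E\,F_b\big(\mathrm{Bin}(x,1-t)+\mathrm{Poi}(ty)\big)-F_b(x)}{t}\qquad(0<t\le1),$$
and extend it continuously by $D_0^b(x,y)=y\,b(x+1)-x\,b(x)$.

**Definition 3 (Learning Threshold).** A *certificate of ratio $r$* is a finite nonnegative measure $\pi$ on $[0,1]$ such that, for all types,
$$x\,b(x)+\int D_t^b(x,y)\,d\pi(t)\ \le\ r\,y\,b(y).\tag{1}$$
The *learning threshold* $\rho(\mathcal B)$ is the infimum of such $r$. It is infinite if no certificate exists.

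For $\pi=\delta_0/(1-\mu)$, inequality (1) is the resource-wise $(\lambda,\mu)$-smoothness inequality with $r=\lambda/(1-\mu)$. The classical bound is thus obtained by allowing only $t=0$.

**Theorem 2 (Polynomial Costs).** *We have $\rho(\{1,x\})=\rho_{\rm aff}$. Moreover, $\rho(\{1,x,\dots,x^d\})\le(d+1)B_{d+1}$, where $B_k$ is the $k$-th Bell number.*

The last bound is $((1+o(1))\,d/(e\ln d))^d$. The PoA is $((1+o(1))\,d/\ln d)^d$ [Aland et al. 2011].

### 4.2 Anticipatory Dynamics

Every certificate can be turned into a dynamic. Its parameters are integers $n,J,H$ and weights $\pi_t\ge0$ for $t\in\{0,\frac1n,\dots,1\}$.

After one arbitrary round, all players switch to a best response to that round. Play then proceeds in *stages* of $J$ rounds. At the start of a stage, a public signal draws $t$ with probability proportional to
$$r_0=N(\pi_0+H),\qquad r_t=\pi_t/t\quad(t>0).$$
Let $s$ be the current profile and $x$ its loads.

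- **If $t=0$,** the profile $s$ is played $J$ times. One uniformly random player then switches to a best response.
- **If $t>0$,** the players run $J$ rounds of fictitious play. Let $\lambda^0=x$, and let $\lambda^j$ be the average load vector of the first $j$ rounds of the stage. In round $j$, each player chooses a cheapest strategy, up to a factor $1+1/J$, under the prices
$$p_e=\mathbb E\,c_e\big(1+\mathrm{Bin}(x_e,1-t)+\mathrm{Poi}(t\lambda_e^{j-1})\big).$$
At the end, each player independently returns to $s_i$ with probability $1-t$. Otherwise she adopts one of her $J$ choices, uniformly at random.

A player needs to observe only the loads of her own resources.

**Theorem 3 (The Threshold Is Attained from Every Initial Condition).** *Let $\rho(\mathcal B)<\infty$ and $0<\varepsilon\le1$. There are parameters and an integer $K_0$, depending only on $\mathcal B,N,\varepsilon$, with $JK_0\le\mathrm{poly}(N,1/\varepsilon)$, such that the following holds. For every $N$-player $\mathcal B$-game, every initial profile and every $K\ge K_0$, the profile $s$ played in a uniformly random round of the first $K$ stages satisfies*
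$$\mathbb E\,C(s)\le(\rho(\mathcal B)+\varepsilon)\,\mathrm{OPT},\qquad\mathbb E\,\mathrm{Reg}(s)\le\varepsilon\,\mathrm{OPT}.$$
*Each round takes polynomial time whenever cheapest strategies can be found in polynomial time.*

The number of rounds does not depend on the number of resources, the number of strategies, or the weights. Theorems 2 and 3 are proved in Appendix B.

## 5. The Barrier Below the Threshold

A randomized procedure *achieves $(r,\delta)$* on a game if the law of its output profile is a $\delta$-CCE of expected cost at most $r\,\mathrm{OPT}$. This covers procedures that find Nash or correlated equilibria of that cost. It also covers a no-regret dynamic stopped at a random round.

**Theorem 4 (No Efficient Procedure Does Better).** *For every cost class $\mathcal B$ and every $0<r<\rho(\mathcal B)$, there are constants $\delta,c>0$ and $N$ with the following properties.*

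1. *Suppose each player knows her own strategy set and all cost functions. The players may share randomness, broadcast messages and compute without limit. For large $m$, achieving $(r,\delta)$ on all $N$-player $\mathcal B$-games with at most $m$ resources requires $2^{cm}$ bits of communication.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves $(r,\delta)$ on all explicitly given $\mathcal B$-games, with any number of players.*

A round of play reveals at most $Nm$ bits. Theorems 3 and 4 therefore give a sharp transition.

**Corollary 1.** *Uncoupled learning with arbitrarily small regret can guarantee every ratio above $\rho(\mathcal B)$ in a number of rounds independent of $m$. Every ratio below $\rho(\mathcal B)$ requires $2^{\Omega(m)}$ rounds. The threshold is the same for approximate pure Nash equilibria and for approximate CCE.*

The proof (Appendix C) hides an efficient profile behind a coordination problem. Players who attempt it without coordinating create nearly Poisson loads. If no certificate of ratio $r$ exists, duality gives a mixture of types on which such attempts raise the potential, whatever fraction of the players takes part.

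This does not yet control equilibria, because the potential may have other local minima. We remove them by arranging the players in layers and drawing the users of each resource from a geometric distribution over layers. By memorylessness, the incentive of the first deviating layer is a difference quotient of the potential, whose sign is known. An inefficient default then spreads through all layers, in every approximate CCE.

## 6. Related Work

### 6.1 Equilibrium Selection by Dynamics

Kleinberg et al. [2009] showed that multiplicative weights typically avoids mixed equilibria in congestion games. This does not improve on the pure PoA. Average-case improvements are known for particular families of coordination and potential games [Panageas and Piliouras 2016; Sakos et al. 2024]. Hill et al. [2026] show that players are indifferent at worst-case equilibria, and bound inefficiency in terms of a stability margin. We know of no published guarantee below $5/2$ for an efficient, untaxed dynamic on all affine congestion games.

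The best equilibrium has worst-case ratio $1+1/\sqrt3$ [Christodoulou and Koutsoupias 2005b; Caragiannis et al. 2011]. We borrow from these papers the device of adding a Nash inequality to a potential inequality. Stochastically stable states are also efficient [Asadpour and Saberi 2009], but Theorem 4 shows that this efficiency can take exponentially long to appear.

### 6.2 Convex Relaxations and Optimization

The closest algorithmic work is that of Paccagnan and Gairing [2021]. They determine the approximability of the social optimum, which is $2$ for affine costs and $B_{d+1}$ for degree $d$, and attain it with taxes computed from a Poisson convex program. See also Makarychev and Sviridenko [2018], and Bilò et al. [2024] for approximate minimization of the potential. These results do not require the outcome to be an equilibrium of the original game.

Convexifying a quadratic objective through its diagonal appears in Skutella [2001]. Step 3 of Appendix A is a discrete form of the standard estimate for gradient flows of semiconvex functions [Ambrosio et al. 2008]. It uses the Fenchel coupling of Mertikopoulos and Sandholm [2016]. Appendix B uses the method of Frank and Wolfe [1956] and a drift-plus-penalty argument [Neely 2010].

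### 6.3 Barriers to Good Equilibria

Barman and Ligett [2015] showed that improving on the worst CCE is NP-hard in general succinct games. Roughgarden [2014] derives PoA lower bounds from the hardness of optimization. Hart and Mansour [2010] relate uncoupled dynamics to communication complexity.

Our hidden optimum uses partition systems, as in Feige [1998], Nisan [2002], and Paccagnan and Gairing [2021]. The layering is inspired by contagion in global games [Frankel et al. 2003] and by spatial coupling in coding theory [Kudekar et al. 2011]. Those arguments rely on monotonicity, which the geometric distribution lets us avoid.

## 7. Conclusion

The efficiency that learning can guarantee in congestion games has an exact description.

1. **Standard dynamics can beat the PoA.** Gradient descent does so through its geometry and starting point. Multiplicative weights from a random start does not.
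2. **One linear program gives the limit.** Every certificate yields an efficient dynamic, and no efficient dynamic improves on the best certificate.

Theorem 1 covers only affine costs, and the dynamic for general costs uses a public signal. We do not know whether a plain gradient method attains the threshold for higher degrees. Our lower bounds use general strategy sets, so the threshold for network games may be smaller.

## A. Proofs of Claims in Section 3

Let $\alpha=(\sqrt7-1)/3\approx0.549$. Then $\rho_{\rm aff}=\alpha+\frac32$ and $\alpha^2=4(\alpha-\frac12)(1+\alpha)$.

**Lemma 1.** *For all integers $x,y\ge0$,*
$$x^2+\alpha\big(y(x+1)-x^2\big)+\Big(\frac{y^2}2+y-\frac{x(x+1)}2\Big)\le\rho_{\rm aff}\,y^2,$$
$$x+\alpha(y-x)+\Big(\frac{3y}2-x\Big)\le\rho_{\rm aff}\,y.$$

*Proof.* The second inequality has slack $\alpha x$. The first has slack
$$(\alpha-\tfrac12)x^2-(\alpha y-\tfrac12)x+(1+\alpha)y(y-1).$$
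This is nonnegative for $y=0$. For $y=1$ it equals $(\alpha-\frac12)x(x-1)\ge0$. For $y\ge2$ its discriminant in $x$ is $\frac14-\alpha(1-\alpha)y<0$. ∎

### A.1 Proof of Theorem 1

Use the inner product $\langle u,v\rangle=\sum_{i,e}w_eu_{ie}v_{ie}$. Let $\Pi$ be the projection onto $K=\prod_iK_i$. Let $q^*$ be the incidence vector of $s^*$, so that $\|q^*\|^2=\sum_ew_ey_e\le\mathrm{OPT}$.

*Step 1: Curvature of the potential.* The expected potential is
$$\Phi(q)=\sum_e\Big[w_e\sum_iq_{ie}+\frac{a_e}2\Big(\big(\textstyle\sum_iq_{ie}\big)^2-\sum_iq_{ie}^2\Big)\Big].$$
Its gradient in our inner product is $g_{ie}(q)=\ell_{ie}(q)/w_e$. Thus $\langle g_i(q),p_i\rangle$ is the expected cost to player $i$ of playing $p_i$. Since $0\le a_e\le w_e$, expanding the quadratic gives
$$-\tfrac12\|p-q\|^2\ \le\ \Phi(p)-\Phi(q)-\langle g(q),p-q\rangle\ \le\ \tfrac N2\|p-q\|^2.\tag{2}$$

*Step 2: One step of either dynamic.* Write $g^\tau=g(q^\tau)$. Both dynamics have the form
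$$z^0=0,\qquad q^\tau=\Pi z^\tau,\qquad z^{\tau+1}=\hat z^\tau-\eta g^\tau,$$
with $\hat z^\tau=q^\tau$ for PGD and $\hat z^\tau=z^\tau$ for FTRL. In both cases $\Pi\hat z^\tau=q^\tau$. For $p\in K$, put
$$V_p(z)=\tfrac12\|z-p\|^2-\tfrac12\|z-\Pi z\|^2.$$
The projection inequality $\|z-p\|^2\ge\|z-\Pi z\|^2+\|\Pi z-p\|^2$ gives $V_p(z)\ge\frac12\|\Pi z-p\|^2=V_p(\Pi z)$. In particular, $V_p(\hat z^\tau)\le V_p(z^\tau)$.

Let $\Delta^\tau=q^{\tau+1}-q^\tau$. Expanding the squares and applying the projection inequality again,
$$\begin{aligned}V_p(z^{\tau+1})&=\tfrac12\|\hat z^\tau-p\|^2-\tfrac12\|\hat z^\tau-q^{\tau+1}\|^2+\eta\langle g^\tau,p-q^{\tau+1}\rangle\\&\le V_p(\hat z^\tau)-\tfrac12\|\Delta^\tau\|^2+\eta\langle g^\tau,p-q^{\tau+1}\rangle.\end{aligned}\tag{3}$$
Taking $p=q^\tau$ gives $\|\Delta^\tau\|^2\le-\eta\langle g^\tau,\Delta^\tau\rangle$. This inequality and (3) also hold for each player separately. By (2) and $\eta N\le1$,
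$$\Phi(q^\tau)-\Phi(q^{\tau+1})\ \ge\ -\tfrac12\langle g^\tau,\Delta^\tau\rangle\ \ge\ \|\Delta^\tau\|^2/(2\eta).\tag{4}$$

*Step 3: A global bound on the potential.* Let $V_\tau=V_{q^*}(z^\tau)$, so that $V_\tau\ge\frac12\|q^\tau-q^*\|^2$. Apply the left side of (2) with $p=q^*$ and the right side with $p=q^{\tau+1}$:
$$\langle g^\tau,q^*-q^{\tau+1}\rangle\le\Phi(q^*)-\Phi(q^{\tau+1})+V_\tau+\tfrac N2\|\Delta^\tau\|^2.$$
Substituting into (3) yields
$$V_{\tau+1}\le(1+\eta)V_\tau-\eta\big(\Phi(q^{\tau+1})-\Phi(q^*)\big).$$
Divide by $(1+\eta)^{\tau+1}$ and sum. Since $V_\tau\ge0$ and $\Phi(q^\tau)$ is nonincreasing,
$$\big(1-(1+\eta)^{-\tau}\big)\big(\Phi(q^\tau)-\Phi(q^*)\big)\le V_0\le\tfrac12\|q^*\|^2.$$
Put $\Psi^*=\Phi(q^*)+\frac12\|q^*\|^2$. For $\tau\ge1$ we obtain
$$\Phi(q^\tau)-\Psi^*\le\frac{\mathrm{OPT}}{2((1+\eta)^\tau-1)}\le\frac{\mathrm{OPT}}{2\eta(1+\eta)^{\tau-1}}.\tag{5}$$
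These bounds sum to at most $\mathrm{OPT}/\eta^2$.

*Step 4: From potential to social cost.* We have $\Psi^*=\sum_e[a_e(y_e^2/2+y_e)+\frac32a'_ey_e]$. For every pure profile, $\sum_ic_i(s_i^*,s_{-i})\le\sum_ey_ec_e(x_e+1)$. Multiply the two inequalities of Lemma 1 by $a_e$ and $a'_e$, sum over $e$, and take expectations under $q$. This gives
$$C(q)\le\rho_{\rm aff}\,\mathrm{OPT}+\alpha\langle g(q),q-q^*\rangle+\Phi(q)-\Psi^*.\tag{6}$$

*Step 5: Limit points.* By (4), $\Delta^\tau\to0$. Every limit point $q$ of PGD therefore satisfies $q=\Pi(q-\eta g(q))$. This means $\langle g(q),q-p\rangle\le0$ for all $p\in K$, so $q$ is a Nash equilibrium. By (5), $\Phi(q)\le\Psi^*$. Now (6) proves part 2.

*Step 6: Time averages.* Write the minimum-norm point $q_i^0$ as a convex combination of vertices $v$ of $K_i$ with positive coefficients. Every vertex satisfies $\langle q_i^0,v\rangle\ge\|q_i^0\|^2$, so those in the combination satisfy it with equality. If $q_{ie}^0>0$, one of them contains $e$. Hence $w_eq_{ie}^0\le\|q_i^0\|^2\le\|q_i^*\|^2$. Since $w_e\le\ell_{ie}\le Nw_e$, it follows that
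$$\Phi(q^0)\le C(q^0)\le Nm\,\mathrm{OPT}.$$

Let $p_i$ be the best pure strategy of player $i$ in hindsight. Its average cost is at least $\|p_i\|^2$ and at most $N\|q_i^*\|^2$. Summing (3) for this player bounds her cumulative regret by the nonnegative quantity
$$\frac{\|p_i\|^2}{2\eta}-\sum_{\tau<T}\langle g_i^\tau,\Delta_i^\tau\rangle.$$
By (4), the positive parts of all cumulative regrets sum to at most $(\frac N{2\eta}+2Nm)\,\mathrm{OPT}$. This is at most $T\varepsilon_T\,\mathrm{OPT}$, and it also bounds $\sum_{\tau<T}\langle g^\tau,q^\tau-q^*\rangle$. Summing (6) and using (5),
$$\sum_{\tau<T}C(q^\tau)\le\Big(T\rho_{\rm aff}+\frac N{2\eta}+2Nm+Nm+\frac1{\eta^2}\Big)\mathrm{OPT}\le T(\rho_{\rm aff}+\varepsilon_T)\,\mathrm{OPT}.\qquad∎$$

## B. Proofs of Claims in Section 4

Fix a type and let $f(t)=\mathbb E\,F_b(\mathrm{Bin}(x,1-t)+\mathrm{Poi}(ty))$. Differentiating the binomial and Poisson laws gives
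$$f'(t)=y\,\mathbb E\,b\big(1+\mathrm{Bin}(x,1-t)+\mathrm{Poi}(ty)\big)-x\,\mathbb E\,b\big(1+\mathrm{Bin}(x-1,1-t)+\mathrm{Poi}(ty)\big),\tag{7}$$
where the last term is absent if $x=0$. Thus $D_t^b(x,y)=\int_0^1f'(zt)\,dz$ for all $t\in[0,1]$.

Since $F_b(k)\ge k$, we have $D_t^b(0,1)\ge1$. A certificate of ratio $r$ therefore has mass at most $r$.

### B.1 Proof of Theorem 2

*Step 1: Affine costs.* For $b=1$ we have $D_t=y-x$. For $b(x)=x$,
$$D_t(x,y)=xy-x^2+y+\tfrac t2\big((y-x)^2-x\big).$$
By Lemma 1, $\alpha\delta_0+\delta_1$ is a certificate of ratio $\rho_{\rm aff}$.

Conversely, take a certificate of ratio $r$. Put $A=\int d\pi$ and $B=\frac12\int t\,d\pi$. For $b(x)=x$, the pairs $(x,y)=(0,1)$ and $(1,1)$ give $A+B\le r$ and $A-B\le r-1$. Letting $y\to\infty$ with $x/y\to z>1$ gives
$$r\ \ge\ z^2-(z-1)\Big[(A-B)\big(z-\tfrac12\big)+\tfrac12(A+B)\Big]\ \ge\ z^2-(z-1)\Big[(r-1)z+\tfrac12\Big].$$
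Hence $r\ge2+\frac{z-3}{2(z^2-z+1)}$. At $z=3+\sqrt7$ the right side equals $\rho_{\rm aff}$.

*Step 2: Degree $d$.* Let $b(x)=x^j$ with $j\le d$. Then $x^{j+1}\le(d+1)F_b(x)$. For integers $y\ge0$,
$$\mathbb E\,F_b(\mathrm{Poi}(y))\le\mathbb E\,\mathrm{Poi}(y)^{j+1}\le B_{j+1}\,y^{j+1}.$$
So $(d+1)\delta_1$ is a certificate of ratio $(d+1)B_{d+1}$. ∎

### B.2 Proof of Theorem 3

Write $\rho=\rho(\mathcal B)$. Let $\Lambda=\mathbb E(N+2+\mathrm{Poi}(N))^d$, which is polynomial in $N$.

*Step 1: A certificate on a grid.* For $x,y\le N$, differentiating (7) gives $|f''|\le4N^2\Lambda$. So $D_t$ is $2N^2\Lambda$-Lipschitz in $t$.

Take a certificate of ratio $\rho+\varepsilon'$ and move its mass to the grid of mesh $1/n$, where $n=\lceil2N^2\Lambda(\rho+\varepsilon')/\varepsilon'\rceil$. The left side of (1) changes by at most $\varepsilon'$, and does not change when $x=y=0$. The change is thus at most $\varepsilon'(xb(x)+yb(y))$. Divide by $1-\varepsilon'$ and take $\varepsilon'$ to be a small multiple of $\varepsilon$. We obtain weights with
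$$xb(x)+\sum_t\pi_tD_t^b(x,y)\le(\rho+\varepsilon/4)\,yb(y)\quad(x,y\le N),\qquad\sum_t\pi_t\le\rho+1.\tag{8}$$
Such weights can be found by a linear program of polynomial size. Errors from rounding its coefficients are absorbed in the same way.

*Step 2: A priori bounds.* Every price, and every resource cost at a positive load, lies in $[w_e,\Lambda w_e]$. Every strategy used after the first round was at some time cheapest within a factor $2$, so $w(s_i)\le2\Lambda w(s_i^*)$. All profiles after the first round therefore satisfy
$$\sum_ew_ex_e\le2\Lambda\,\mathrm{OPT},\qquad\max\{\Phi(s),\mathrm{Reg}(s)\}\le C(s)\le2\Lambda^2\,\mathrm{OPT}.\tag{9}$$

*Step 3: A stage with $t>0$.* For $\lambda\in[0,N]^E$, define
$$\Psi(\lambda)=\sum_ew_e\,\mathbb E\,F_{b_e}\big(\mathrm{Bin}(x_e,1-t)+\mathrm{Poi}(t\lambda_e)\big).$$
This function is separable, with $0\le\partial_e^2\Psi\le t^2\Lambda w_e$. Its gradient at $\lambda^{j-1}$ is $tp$, where $p$ is the price vector of round $j$.

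Let $v$ be the load vector of round $j$, so that $\lambda^j=\lambda^{j-1}+(v-\lambda^{j-1})/j$. The choice of strategies gives
$$p\cdot v\le(1+1/J)\,p\cdot y\le p\cdot y+\Lambda\,\mathrm{OPT}/J.$$
By (9), $\sum_ew_e(v_e-\lambda_e^{j-1})^2\le4N\Lambda\,\mathrm{OPT}$. Put $u_j=\Psi(\lambda^j)-\Psi(y)$. Convexity gives $tp\cdot(y-\lambda^{j-1})\le-u_{j-1}$. Taylor's formula now yields
$$j\,u_j\le(j-1)u_{j-1}+3tN\Lambda^2\,\mathrm{OPT}/j.$$
Hence $u_J\le t\beta\,\mathrm{OPT}$, where $\beta=3N\Lambda^2(1+\ln J)/J$.

Let $s'$ be the profile adopted at the end of the stage. Let $q_{ie}$ be the fraction of its rounds in which player $i$ used $e$. In $s'$, she uses $e$ with probability $(1-t)\mathbf 1[e\in s_i]+tq_{ie}$, independently of the others.

Replace her indicator by $\mathrm{Bin}(\mathbf 1[e\in s_i],1-t)+\mathrm{Poi}(tq_{ie})$, which has the same mean. This cannot decrease the expected potential: $F_b$ is convex on the integers, and a convex sequence lies on or above the line through its values at $0$ and $1$. Replacing the indicators one at a time gives $\mathbb E\,\Phi(s')\le\Psi(\lambda^J)$. Therefore
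$$\mathbb E\,\Phi(s')-\Phi(s)\le t\Big(\sum_ew_eD_t^{b_e}(x_e,y_e)+\beta\,\mathrm{OPT}\Big).\tag{10}$$

*Step 4: The drift inequality.* A stage with $t=0$ lowers the potential by $\mathrm{Reg}(s)/N$ in expectation. Comparing best responses with $s^*$ gives $-\mathrm{Reg}(s)\le\sum_ew_eD_0^{b_e}(x_e,y_e)$.

Let $Z=\sum_tr_t$, and choose $J$ with $(\rho+1)\beta\le\varepsilon/4$. Averaging over $t$ and using (8) and (10),
$$C(s)+H\,\mathrm{Reg}(s)+Z\,\mathbb E[\Phi(s')-\Phi(s)\mid s]\le(\rho+\varepsilon/2)\,\mathrm{OPT}.$$
Let $s^k$ be the profile at the start of stage $k$. Sum over $K\ge K_0=\lceil8\Lambda^2Z/\varepsilon\rceil$ stages and use (9):
$$\frac1K\sum_{k=1}^K\mathbb E\big[C(s^k)+H\,\mathrm{Reg}(s^k)\big]\le(\rho+3\varepsilon/4)\,\mathrm{OPT}.\tag{11}$$

*Step 5: Counting every round.* Take $H=\lceil8\Lambda^2n(\rho+1)/\varepsilon\rceil$. A stage has $t>0$ with probability at most $n(\rho+1)/H$. By (9), such stages add at most $\varepsilon\,\mathrm{OPT}/4$ to the expected average of $C$ or of $\mathrm{Reg}$. Every other stage plays $s^k$ throughout. Since $(\rho+1)/H\le\varepsilon/4$, both claims follow from (11).

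All parameters are polynomial in $N$ and $1/\varepsilon$. The tolerance $1+1/J$ allows the prices to be computed to finite precision. ∎

## C. Proofs of Claims in Section 5

Fix $0<r<\rho(\mathcal B)$. All constants below depend only on $\mathcal B$ and $r$.

### C.1 A Dual Witness

**Lemma 2.** *There is a finitely supported distribution $\nu$ over types, with rational probabilities, such that*
$$\min_{t\in[0,1]}\mathbb E_\nu D_t^b(x,y)>0\qquad\text{and}\qquad X>rY,$$
*where $X=\mathbb E_\nu\,xb(x)$ and $Y=\mathbb E_\nu\,yb(y)$.*

*Proof.* Each type gives a point $\big(D_\cdot^b(x,y),\ xb(x)-r\,yb(y)\big)$ of $C[0,1]\times\mathbb R$. Suppose the convex hull of these points misses the open cone $\{(f,z):\min f>0,\ z>0\}$. By the Hahn–Banach and Riesz theorems, there are a finite measure $\pi\ge0$ and a number $\beta\ge0$, not both zero, such that
$$\int D_t^b(x,y)\,d\pi+\beta\big(xb(x)-r\,yb(y)\big)\le0$$
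for all types. Since $D_t^b(0,1)\ge1$, we must have $\beta>0$. Then $\pi/\beta$ is a certificate of ratio $r$, a contradiction. So some finite convex combination lies in the cone. As the cone is open, its coefficients can be taken rational. ∎

### C.2 The Gap Construction

An *agreement system* with parameters $(h,\xi)$ consists of:

- a bipartite graph on $(U,V)$ in which all vertices of $U$ have the same positive degree;
- a nonempty label set $A_v$ for each $v\in V$, and a map $f_{uv}:A_v\to\Sigma$ for each edge;
- a multiset $\mathcal H$ of functions $\Sigma\to\mathbb Z_h$, such that the values of a random member at any $h$ distinct points are within total variation distance $\xi$ of uniform.

A *labeling* $\chi$ picks $\chi(v)\in A_v$ for each $v$. The system is *satisfiable* if, for some labeling, $f_{uv}(\chi(v))$ depends only on $u$. It is *sound* if all labelings $\chi,\chi'$ satisfy
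$$\Pr\big[f_{uv}(\chi(v))=f_{uv'}(\chi'(v'))\big]\le\xi,$$
where $u$ is uniform and $v,v'$ are independent uniform neighbors of $u$.

**Lemma 3.** *There are constants $h,\xi,\delta,\Gamma>0$ such that the construction below maps agreement systems with parameters $(h,\xi)$ to $\mathcal B$-games with the following properties.*

1. *The social cost of every profile is bounded by a constant.*
2. *If the system is satisfiable, then $\mathrm{OPT}\le\Gamma$.*
3. *If the system is sound, then every $\delta$-CCE has expected cost at least $r\Gamma+1$.*

*Proof.* Let $\nu,X,Y$ be as in Lemma 2.

*Step 1: Constants.* For an integer $h\ge2$ that is at least every $y$ in the support of $\nu$, define the polynomial
$$\varphi(\mu)=\mathbb E_\nu\,\mathbb E\,F_b\big(\mathrm{Bin}(x,1-\mu)+\mathrm{Bin}(h,\mu y/h)\big).$$
Its derivative is the $\nu$-average of (7) at $t=\mu$, with the two Poisson variables replaced by $\mathrm{Bin}(h-1,\mu y/h)$ and $\mathrm{Bin}(h,\mu y/h)$, respectively.

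These laws are within total variation distance $O(1/h)$ of $\mathrm{Poi}(\mu y)$, uniformly in $\mu$. Their moments of order $2d$ are uniformly bounded. Hence $\int_0^1\varphi'(z\mu)\,dz\to\mathbb E_\nu D_\mu$ uniformly as $h\to\infty$. By Lemma 2, we can fix $h$ and $\kappa>0$ with
$$\int_0^1\varphi'(z\mu)\,dz\ge2\kappa\qquad\text{for all }\mu\in[0,1].\tag{12}$$

Let $n_0=h+\max x$ and $M=\max n_0b(n_0)$, with maxima over the support of $\nu$. Let $K\ge1$ bound $|\varphi'|$ and $|\varphi''|$ on $[0,1]$. Choose a rational $\gamma\in(0,1)$ and then an integer $R\ge1$ with
$$K\gamma+K(1-\gamma)^R\le\kappa.$$
Since $X>rY$, we can choose an integer $L$ such that $\Gamma=LY+RM$ satisfies
$$LX-Mn_0/\gamma\ge r\Gamma+2.\tag{13}$$
The constants $\xi$ and $\delta$ are chosen last.

*Step 2: The game.* The players are the pairs $(\theta,v)$ with *layer* $\theta\in\{0,\dots,L+1\}$ and $v\in V$. For each *window* $\ell\in\{1-R,\dots,L\}$, consider the following random draw.

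- Draw independently a type $(b,x,y)\sim\nu$, a uniform $u\in U$ and a uniform $\psi\in\mathcal H$.
- Create $x$ *default slots* and $h$ *label slots*. Index the label slots by $j\in\mathbb Z_h$.
- Fill each slot independently with a player $(\theta,v)$. Here $v$ is a uniform neighbor of $u$. Independently, $\theta$ is $\ell+G$ clipped to $[0,L+1]$, where $\Pr[G=k]=\gamma(1-\gamma)^k$ for $k\ge0$.

Each possible outcome in each window is a resource. Its cost function is $b$ times the probability of the outcome.

Every player has a *default strategy*, consisting of the resources in which she fills a default slot. A player $(\theta,v)$ with $\theta\ge1$ also has one strategy for each label $a\in A_v$. It consists of the resources in which she fills a label slot $j$ with
$$\psi(f_{uv}(a))+j\in\{0,\dots,y-1\}\pmod h.\tag{14}$$
If two of her strategies coincide as sets, either name may be used below.

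Loads are at most $n_0$, so each window contributes at most $M$ to the social cost. This proves property 1, with the bound $(L+R)M$.

*Step 3: Satisfiable systems.* Let every player outside layer $0$ play her label in a satisfying labeling. In a window $\ell\ge1$, no slot holds a player of layer $0$. All slots of a resource have the same value $f_{uv}(\chi(v))$, so exactly $y$ label slots satisfy (14). The load is at most $y$, and the window costs at most $Y$. Hence $\mathrm{OPT}\le LY+RM=\Gamma$.

*Step 4: The incentive of a layer in a sound system.* Fix a profile $s$. Call a player, and any slot she fills, *active* if she plays a label strategy. For $u\in U$, define:

- $q_\theta(u)$, the fraction of neighbors $v$ of $u$ for which $(\theta,v)$ is active;
- $Q_\theta(u)=\sum_{\theta'\le\theta}q_{\theta'}(u)$, so that $Q_0=0$;
- $\mu_\ell(u)$, the probability given $u$ that a slot in window $\ell$ is active.

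For $1\le\theta\le L$, let
$$G_\theta(s)=\sum_{i\text{ in layer }\theta}\big[c_i(s)-c_i(\text{default},s_{-i})\big].$$
Each summand is a potential difference. So each window contributes to $G_\theta$ the expectation, over its draw, of
$$\sum_{i\text{ active in layer }\theta}\big[F_b(\text{load in }s)-F_b(\text{load after }i\text{ defaults})\big].$$
This quantity has absolute value at most $M$.

Assign arbitrary labels to the inactive players. Call a draw *clean* if the values $f_{uv}(\text{label})$ of its slots are pairwise distinct. In a clean draw, distinct slots hold distinct players. Condition on the layers of two slots and apply soundness to the labelings of those layers. A union bound shows that a draw fails to be clean with probability at most $\binom{n_0}2\xi$.

Compare this with an *ideal draw*, in which every slot acts as a separate player and the events (14) are independent coins of bias $y/h$. Cleanliness does not depend on $\psi$. On clean draws, the actual events (14) are within distance $\xi$ of these coins. The actual and ideal expectations therefore differ by at most $2M(\binom{n_0}2+1)\xi\le Mn_0^2\xi$.

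In the ideal draw, the slots are independent given $u$ and the type. A slot is active and in layer $\theta$ with probability $\gamma(1-\gamma)^{\theta-\ell}q_\theta(u)$ if $\ell\le\theta$, and with probability zero otherwise. The expected effect on $F_b$ of activating a slot, summed over slots and averaged over types, is $\varphi'(\mu_\ell(u))$. Summing over windows,
$$G_\theta(s)\ge\mathbb E_u\Big[q_\theta(u)\sum_{k=0}^{\theta+R-1}\gamma(1-\gamma)^k\,\varphi'\big(\mu_{\theta-k}(u)\big)\Big]-(L+R)Mn_0^2\xi.\tag{15}$$

*Step 5: The default spreads.* A slot in window $\theta-k$ lands in a layer at least $\theta$ with probability $(1-\gamma)^k$. Given this event, it is distributed as a slot in window $\theta$. Hence
$$0\le\mu_{\theta-k}(u)-(1-\gamma)^k\mu_\theta(u)\le Q_{\theta-1}(u).$$
Up to an error of $KQ_{\theta-1}(u)$, the inner sum in (15) is therefore
$$\sum_{k=0}^{\theta+R-1}\gamma(1-\gamma)^k\,\varphi'\big((1-\gamma)^k\mu_\theta(u)\big).$$
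This is a Riemann sum for the integral in (12), with nodes $(1-\gamma)^k$. Its mesh is at most $\gamma$, and it omits an interval of length at most $(1-\gamma)^R$. It is thus at least $2\kappa-K\gamma-K(1-\gamma)^R\ge\kappa$. As $q_\theta\le1$, every profile satisfies
$$G_\theta(s)\ge\kappa\,\mathbb E_uq_\theta-K\,\mathbb E_uQ_{\theta-1}-(L+R)Mn_0^2\xi.$$

Now let $\sigma$ be a $\delta$-CCE, so that $\mathbb E_\sigma G_\theta\le\delta(L+R)M$. Put $\bar Q_\theta=\mathbb E_\sigma\mathbb E_uQ_\theta$ and $\zeta=(L+R)M(n_0^2\xi+\delta)$. Then
$$\kappa(\bar Q_\theta-\bar Q_{\theta-1})\le K\bar Q_{\theta-1}+\zeta.$$
Induction from $\bar Q_0=0$ gives $\bar Q_L\le\zeta(1+K/\kappa)^L$.

*Step 6: The cost of equilibrium.* A clean draw whose default slots are all inactive has load at least $x$. Under $\sigma$, a given slot in window $\ell$ is active with probability at most $\bar Q_L+(1-\gamma)^{L+1-\ell}$. Summing over the windows $1,\dots,L$,
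$$\mathbb E_\sigma C\ge LX-Mn_0/\gamma-LM\big(n_0^2\xi+n_0\bar Q_L\big).$$
Choose $\xi$ and $\delta$ so small that the last term is at most $1$ in absolute value. By (13), $\mathbb E_\sigma C\ge r\Gamma+1$. ∎

### C.3 Proof of Theorem 4

Suppose a procedure achieves $(r,\delta)$ on the games of Lemma 3. Its expected output cost is at most $r\Gamma$ for satisfiable systems and at least $r\Gamma+1$ for sound ones. Costs are bounded by a constant. A constant number of independent runs therefore distinguishes the two cases with any desired constant error.

*Part 1: Communication.* We use the following result.

**Theorem 5 (Multiparty Disjointness; Gronemeier 2009, Theorem 1.2).** *Suppose $k$ parties hold subsets of an $n$-element set. The subsets are either pairwise disjoint, or share one element and are otherwise disjoint. Distinguishing these cases with sufficiently small constant error requires $\Omega(n/k)$ bits of blackboard communication.*

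For constant $k$, shared randomness saves at most $O(\log n)$ bits [Newman 1991].

Take $k=\lceil1/\xi\rceil$ and $V=\{1,\dots,k\}$. Let $U$ be a single vertex adjacent to all of $V$. Let $A_v$ be the set of party $v$ together with one new private element. Let $\Sigma$ be the enlarged ground set and $f_{uv}$ the inclusion map. If the sets share an element, the system is satisfiable. If they are disjoint, two labels can agree only when $v=v'$, so the system is sound.

For $\mathcal H$, take $O(\log n)$ independent uniformly random functions. Hoeffding's inequality and a union bound over the at most $|\Sigma|^hh^h$ choices of points and values show that some outcome has the required property. Fix one.

The resulting game has $N=(L+2)k$ players and $O(\log n)$ resources. The resources and their costs do not depend on the inputs. Party $v$ knows the strategy sets of the players $(\theta,v)$, so the parties can run the procedure. Announcing its output costs a further $O(\log n)$ bits. By Theorem 5, the procedure uses $\Omega(n)$ bits. With at most $m$ resources we can take $n=2^{\Omega(m)}$, which proves part 1.

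*Part 2: Computation.* We use the hardness of Label Cover.

**Theorem 6 (Label Cover; Arora et al. 1998, Raz 1998).** *For every $\xi>0$ there are finite sets $A,\Sigma$ for which the following problem is NP-hard. The input is a biregular bipartite graph on $(U,V)$ with maps $f_{uv}:A\to\Sigma$. Labels $\chi:V\to A$ and $\chi_U:U\to\Sigma$ satisfy the edge $uv$ if $f_{uv}(\chi(v))=\chi_U(u)$. One must decide whether all edges can be satisfied or at most a $\xi$ fraction can.*

Take $A_v=A$, and let $\mathcal H$ consist of all functions $\Sigma\to\mathbb Z_h$. In the first case the system is satisfiable.

In the second case, fix labelings $\chi,\chi'$. Give each $u$ the label $f_{uv'}(\chi'(v'))$ for a random neighbor $v'$. The probability in the definition of soundness is the expected fraction of edges satisfied by these labels and $\chi$. It is at most $\xi$, so the system is sound.

Each draw has a bounded number of slots and $\mathcal H$ has constant size, so the game can be written down in polynomial time. A polynomial-time algorithm achieving $(r,\delta)$ would therefore give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
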